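\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian Limits of Batched Experiments:\\
An Elementary Proof for Arbitrary Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive experiments with a few large batches can be designed through a
Gaussian approximation. Che and Namkoong showed that the approximation is valid
even when sampling probabilities depend on the data and may vanish. Their proof
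combines a multivariate form of Stein's method, Gaussian smoothing, and a
relative entropy comparison of Gaussian laws. We prove their theorem, under the
same hypotheses, with one Taylor expansion and an induction on characteristic
functions. The argument rests on the fact that the characteristic function of
one unit's contribution is \emph{linear} in the sampling probabilities. It takes
less than a page and invokes no central limit theorem or normal approximation
bound. A separate coupling argument improves their convergence rate for
Lipschitz policies from $n^{-1/6}$ to the optimal $n^{-1/2}$, with no overlap
condition.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Experiments in medicine, public policy, and online services are often run in a
few rounds, with the results of each round deciding how the next batch of units
is divided among treatments. Exact planning for such an experiment requires
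knowing the reward distributions. Che and Namkoong~\cite{CheNa23} avoid this
requirement by replacing each batch with one Gaussian observation per arm, and
then optimizing the design of the resulting \emph{Gaussian sequential
experiment}. Their main theorem justifies the replacement: as the batches grow,
the scaled batch averages converge jointly to the Gaussian observations.

The theorem places no lower bound on the sampling probabilities. This matters
for design, since a good policy may abandon an arm. It is also what makes the
theorem more than an application of the central limit theorem (CLT). The
allocation is random and changes with the batch size, so one needs a normal
approximation that is uniform over the simplex, including its boundary, where
the covariance is singular. In~\cite{CheNa23}, uniformity comes from three
estimates: an exchangeable pair bound for smooth test functions, a smoothing
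step that extends it to Lipschitz functions, and a Kullback--Leibler bound that
corrects the covariance.

We show that none of these estimates is needed. A unit receives exactly one arm,
so its contribution to the batch is a \emph{mixture} of $K$ distributions, one
per arm, and the allocation enters only through the mixture weights. It
therefore suffices to expand $K$ scalar characteristic functions that do not
involve the policy. Under any allocation, the error is a weighted average of
these $K$ errors and is at most the largest of them. Small or zero probabilities
need no separate treatment.

\paragraph{Paper outline} Section~\ref{section:formulation} sets up the model,
states the theorem, and gives the improved rate. Earlier work is discussed in
Section~\ref{section:discussion}. The whole proof of the theorem is in
Section~\ref{section:proof-limit}. The rate is proved in
Section~\ref{section:proof-rate} and plays no part in the proof of the theorem.

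\section{Gaussian Sequential Experiment}
\label{section:formulation}

We work in the model of~\cite{CheNa23}. There are $K$ arms and $T$ epochs. Epoch
$t \in \{0,\ldots,T-1\}$ has an integer number $b_t n$ of units, where $b_t>0$
is fixed and $n\to\infty$. The vectors $R^t_j \in \R^K$ of potential rewards,
one for each unit $j$ of each epoch $t$, are independent copies of $R$, where
\begin{equation}
  \label{eqn:rewards}
  R_a = \frac{h_a}{\sqrt n} + \epsilon_a,
  \qquad \E\epsilon_a = 0, \qquad \E\epsilon_a^2 = s_a^2 .
\end{equation}
The vectors $h$ and $s$ are fixed. The law of $\epsilon$ may depend on $n$, its
coordinates may be dependent, and $s_a = 0$ is allowed.

At epoch $t$ the experimenter picks an allocation $\pi_t$ in the probability
simplex $\Delta_K$. Given the past, the units of the new batch are i.i.d.\ with
reward law~\eqref{eqn:rewards}, and each receives one arm drawn from $\pi_t$.
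Let $\xi^t_{a,j}$ indicate that unit $j$ receives arm $a$. The scaled aggregate
rewards, denoted $\sqrt n \bar R^n_{t,a}$ in~\cite{CheNa23}, are
\begin{equation*}
  X^n_{t,a} := \frac{1}{b_t\sqrt n}\sum_{j=1}^{b_t n} \xi^t_{a,j} R^t_{a,j}.
\end{equation*}
We write $X^n_{<t} := (X^n_0,\ldots,X^n_{t-1}) \in \R^{tK}$ for the history,
which is empty when $t=0$.

\subsection{Convergence under arbitrary allocations}

The hypotheses and the limit are those of~\cite[Theorem 1]{CheNa23}.

\begin{assumption}
  \label{assumption:reward}
  \leavevmode
  \begin{enumerate}
  \item \emph{Ignorability}: $\xi^t_j$ and $R^t_j$ are independent given
    $X^n_{<t}$.
  \item \emph{Moment restriction}: $\E\norm{\epsilon}_2^4 \le C$ for a constant
    $C$ that does not depend on $n$.
  \end{enumerate}
\end{assumption}

\begin{definition}
  \label{def:gse}
  Given measurable maps $\pi_t:\R^{tK}\to\Delta_K$, the Gaussian sequential
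  experiment $G_0,\ldots,G_{T-1}$ is generated recursively by
  \begin{equation*}
    G_t \mid G_{<t} \sim
    N\Big( (p_a h_a)_{a},\ \diag\big( (p_a s_a^2/b_t)_{a} \big) \Big),
    \qquad p = \pi_t(G_{<t}).
  \end{equation*}
\end{definition}

\begin{assumption}
  \label{assumption:policy}
  \leavevmode
  \begin{enumerate}
  \item \emph{Sufficiency}: the allocation at epoch $t$ is $\pi_t(X^n_{<t})$,
    for the maps in Definition~\ref{def:gse}.
  \item \emph{Continuity}: for every $t$, almost surely $G_{<t}$ is a continuity
    point of $\pi_t$.
  \end{enumerate}
\end{assumption}

\begin{theorem}[Che and Namkoong~\cite{CheNa23}]
  \label{theorem:limit}
  Under Assumptions~\ref{assumption:reward} and~\ref{assumption:policy}, as
  $n\to\infty$,
  \begin{equation*}
    (X^n_0,\ldots,X^n_{T-1}) \cd (G_0,\ldots,G_{T-1}).
  \end{equation*}
\end{theorem}

\noindent See Section~\ref{section:proof-limit} for the proof. At a fixed
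frequency and under allocation $p$, a batch of $m$ units and its Gaussian
counterpart have characteristic functions
\begin{equation*}
  \Big(1 + \frac{p^\top\psi^n}{m}\Big)^m
  \qquad\text{and}\qquad e^{p^\top\psi},
\end{equation*}
where the vectors $\psi^n\to\psi$ in $\mathbb{C}^K$ \emph{do not depend on $p$}.
The first therefore converges to the second uniformly on $\Delta_K$, which is
all that an induction over epochs requires.

\subsection{Rate of convergence without overlap}

For rates, Che and Namkoong add the smoothness condition
\begin{equation}
  \label{eqn:lip}
  \pi_{t,a} \text{ and } \sqrt{\pi_{t,a}} \text{ are $\bar L$-Lipschitz for all
  $t$ and $a$.}
\end{equation}
They obtain the rate $n^{-1/6}$ in the bounded Lipschitz distance, and the rate
$n^{-1/2}$ if in addition
$\sup_{n,t}\E\max_a \pi_{t,a}(X^n_{<t})^{-3}<\infty$. This overlap condition is
unnecessary. We use the Wasserstein distance
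\begin{equation*}
  W_1(X,Y) := \sup\big\{ |\E f(X) - \E f(Y)| :
  f \text{ is 1-Lipschitz for } \norm{\cdot}_2 \big\},
\end{equation*}
which dominates the bounded Lipschitz distance. Let $b_* := \min_t b_t$. Set
$\kappa_a := \E|\epsilon_a|^3/s_a^2 \le \sqrt C/s_a$ if $s_a>0$, and
$\kappa_a := 0$ otherwise.

\begin{proposition}
  \label{prop:rate}
  Under Assumptions~\ref{assumption:reward},~\ref{assumption:policy} and
  condition~\eqref{eqn:lip},
  \begin{equation*}
    W_1(X^n_{<T}, G_{<T}) \le \frac{D}{\sqrt n}\sum_{t=0}^{T-1} M^t,
  \end{equation*}
  where
  \begin{equation*}
    D := \sum_{a=1}^K \Big( \frac{|h_a|}{\sqrt{b_*}}
      + \frac{\kappa_a+s_a}{b_*} \Big),
    \qquad
    M := 1 + \bar L\Big( \norm{h}_2 + \frac{\norm{s}_2}{\sqrt{b_*}} \Big).
  \end{equation*}
\end{proposition}

\noindent See Section~\ref{section:proof-rate} for the proof. The constants
differ from those in~\cite{CheNa23}; the improvement is in the dependence on
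$n$, which is optimal. Indeed, take $K=T=b_0=1$, $h=0$, and $\epsilon$ uniform on
$\{-1,1\}$, and let $f$ be the distance to the lattice $n^{-1/2}\mathbb{Z}$. Then
$f(X^n_0)=0$, whereas $\sqrt n\,\E f(G_0)\to 1/4$ because the fractional part of
$\sqrt n\,G_0$ is asymptotically uniform.

\section{Discussion}
\label{section:discussion}

Theorem~\ref{theorem:limit} contains the i.i.d.\ CLT as the case $K=T=1$, and in
that case our proof is the textbook one. Passing to $K$ arms adds a weighted
average, and passing to $T$ epochs adds one conditioning step.

\subsection{Related work}

We compare with earlier work along two features of the proof.
\begin{enumerate}
\item \label{item:linear} Uniformity over allocations comes from linearity, with
  no quantitative normal approximation.
\item \label{item:finite} The proof is finite-dimensional and uses no likelihood
  or limit process.
\end{enumerate}

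\paragraph{Gaussian approximations for batched experiments}
The theorem, the induction over epochs, and the recognition that uniformity in
the allocation is the central issue are all due to Che and
Namkoong~\cite{CheNa23}. Our contribution is the way uniformity is obtained
(Point~\ref{item:linear}). It replaces their use of Meckes's multivariate Stein
bound~\cite{Meckes09}, together with the smoothing and entropy steps that follow
it. Che, Jiang, Namkoong, and Wang~\cite{CheJiNaWa24} extend the theorem to
M-estimators, again by Stein's method.

On the inferential side, Zhang, Janson, and Murphy~\cite{ZhangJaMu20} prove
asymptotic normality of batchwise statistics under clipped sampling
probabilities. Chen and Andrews~\cite{ChenAn23} develop asymptotics that are
uniform over a class of reward distributions. Niu and Ren~\cite{NiuRe25} derive
weak limits and rates for two-stage experiments from conditional normal
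approximation and conditional continuous mapping lemmas. These papers treat
normalized or inverse-weighted statistics and means that need not be local. We
do not claim to recover their results.

\paragraph{Limit experiments and diffusion limits}
Hirano and Porter~\cite{HiranoPo23} and Adusumilli~\cite{Adusumilli23} obtain
Gaussian representations of batched experiments through Le Cam's theory. Kuang
and Wager~\cite{KuangWa21} and Fan and Glynn~\cite{FanGl21} derive diffusion
limits as the number of reallocations grows. The method of~\cite{FanGl21}
suggests another route to Theorem~\ref{theorem:limit}, in which each arm's
partial sum process is evaluated at its random sample size. That route needs a
functional CLT for triangular arrays and a random time change argument, both of
which we avoid (Point~\ref{item:finite}).

\paragraph{Classical ingredients}
The Taylor expansion and the comparison of $m$th powers come from the usual
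characteristic function proof of the CLT~\cite[Chapter 3]{Durrett19}. Deducing
joint convergence from marginal and conditional convergence is also an old idea;
see Sethuraman~\cite{Sethuraman61}. We are not aware of an earlier proof of
Theorem~\ref{theorem:limit} by these means. In Proposition~\ref{prop:rate},
conditioning on the number of summands is the standard device for random
sums~\cite{Robbins48}, the scalar normal approximation is
Goldstein's~\cite{Goldstein10}, and the Lipschitz recursion over epochs
follows~\cite{CheNa23}.

\appendix

\section{Derivations of the Gaussian limit}

We use two textbook facts about random vectors in
$\R^d$~\cite[Chapter 2]{VanDerVaart98}.
\begin{itemize}
\item \emph{L\'evy's continuity theorem}: if
  $\E e^{iw^\top V_n}\to\E e^{iw^\top V}$ for every $w \in \R^d$, then
  $V_n\cd V$.
\item \emph{Continuous mapping theorem}: if $V_n\cd V$ and $g$ is bounded,
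  measurable, and almost surely continuous at $V$, then $\E g(V_n)\to\E g(V)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{theorem:limit}}
\label{section:proof-limit}

Fix an epoch $t$ and $u\in\R^K$, and write $b=b_t$ and $m=bn$. By
Definition~\ref{def:gse},
\begin{equation}
  \label{eqn:cf-gauss}
  \E\big[e^{iu^\top G_t} \mid G_{<t}\big] = e^{\pi_t(G_{<t})^\top\psi},
  \qquad\text{where}\quad \psi_a := iu_ah_a - \frac{u_a^2s_a^2}{2b}.
\end{equation}

\paragraph{One unit}
A unit that receives arm $a$ adds a copy of $Y_a := u_aR_a/(b\sqrt n)$ to
$u^\top X^n_t$. By~\eqref{eqn:rewards} and the moment restriction,
\begin{equation*}
  m\,\E Y_a = u_ah_a, \qquad
  m\,\E Y_a^2 = \frac{u_a^2}{b}\Big(s_a^2+\frac{h_a^2}{n}\Big), \qquad
  m\,\E|Y_a|^3 = O(n^{-1/2}).
\end{equation*}
Since $|e^{iy}-1-iy+y^2/2|\le|y|^3$ for real $y$, it follows that
\begin{equation}
  \label{eqn:taylor}
  \psi^n_a := m\big(\E e^{iY_a}-1\big) \to \psi_a,
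  \qquad a=1,\ldots,K.
\end{equation}

\paragraph{One batch}
Condition on $X^n_{<t}$ and let $p=\pi_t(X^n_{<t})$. The $m$ units are i.i.d.,
and by ignorability each receives arm $a$ with probability $p_a$ independently
of its rewards. Hence
\begin{equation}
  \label{eqn:cf-batch}
  \E\big[e^{iu^\top X^n_t} \mid X^n_{<t}\big]
  = \Big(\sum_{a=1}^K p_a\,\E e^{iY_a}\Big)^m
  = \Big(1+\frac{p^\top\psi^n}{m}\Big)^m .
\end{equation}
Both $1+p^\top\psi^n/m$ and $e^{p^\top\psi/m}$ lie in the closed unit disc, where
$|z^m-w^m|\le m|z-w|$. Also $|e^z-1-z|\le|z|^2/2$ when $\operatorname{Re}z\le0$.
So for every $p\in\Delta_K$,
\begin{equation}
  \label{eqn:uniform}
  \Big|\Big(1+\frac{p^\top\psi^n}{m}\Big)^m - e^{p^\top\psi}\Big|
  \le m\Big|1+\frac{p^\top\psi^n}{m} - e^{p^\top\psi/m}\Big|
  \le \norm{\psi^n-\psi}_\infty + \frac{\norm{\psi}_\infty^2}{2m}
  =: \delta_n .
\end{equation}
The number $\delta_n$ does not depend on $p$, and it tends to zero
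by~\eqref{eqn:taylor}.

\paragraph{Induction}
Suppose that $X^n_{<t}\cd G_{<t}$, which is vacuous for $t=0$. For $v\in\R^{tK}$,
set
\begin{equation*}
  g(x) := \exp\big(iv^\top x + \pi_t(x)^\top\psi\big).
\end{equation*}
Then $|g|\le1$, and $g$ is almost surely continuous at $G_{<t}$ by
Assumption~\ref{assumption:policy}. Applying
\eqref{eqn:cf-batch}--\eqref{eqn:uniform}, the continuous mapping theorem,
and~\eqref{eqn:cf-gauss}, in that order, gives
\begin{equation*}
  \E\, e^{iv^\top X^n_{<t}+iu^\top X^n_t}
  = \E\, g(X^n_{<t}) + O(\delta_n)
  \;\longrightarrow\; \E\, g(G_{<t})
  = \E\, e^{iv^\top G_{<t}+iu^\top G_t}.
\end{equation*}
As $u$ and $v$ were arbitrary, L\'evy's continuity theorem yields
$X^n_{<t+1}\cd G_{<t+1}$. The step $t=T-1$ gives the theorem. \qed

\begin{remark}[Finite variance]
  If the law of $\epsilon$ does not depend on $n$, the moment restriction can be
  dropped. It was used only for~\eqref{eqn:taylor}. The Taylor remainder there is
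  at most $\min(y^2,|y|^3)$, and $m\min(Y_a^2,|Y_a|^3)$ tends to zero pointwise
  and is at most $u_a^2(|h_a|+|\epsilon_a|)^2/b$. So~\eqref{eqn:taylor} follows
  by dominated convergence.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{section:proof-rate}

For the rate we cite the scalar $L^1$ Berry--Esseen inequality. Let $\Phi$ be the
standard normal distribution function.

\begin{lemma}[{Goldstein~\cite[Theorem 1.1]{Goldstein10}}]
  \label{lemma:goldstein}
  Let $\eta_1,\ldots,\eta_k$ be i.i.d.\ with mean zero, variance $\sigma^2>0$,
  and finite third absolute moment. The distribution function $F_k$ of
  $(\eta_1+\cdots+\eta_k)/(\sigma\sqrt k)$ satisfies
  $\int_\R|F_k-\Phi| \le \E|\eta_1|^3/(\sigma^3\sqrt k)$.
\end{lemma}

\noindent Let $Q_{a,k}$ be the quantile function of a sum of $k$ independent
copies of $\epsilon_a$. The $L^1$ distance between two distribution functions
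equals that between their quantile functions. Multiplying the bound in
Lemma~\ref{lemma:goldstein} by $s_a\sqrt k$, we get, for $U$ uniform on $(0,1)$,
\begin{equation}
  \label{eqn:quantile}
  \E\big|Q_{a,k}(U) - s_a\sqrt k\,\Phi^{-1}(U)\big| \le \kappa_a
  \qquad\text{for all } k\ge0 .
\end{equation}
When $k=0$ or $s_a=0$, the left side is zero.

\paragraph{Coupling one batch}
Fix $t$ and $p\in\Delta_K$, and write $b=b_t$ and $m=bn$. Take
$N\sim\mathrm{Multinomial}(m,p)$ and uniform variables $U_1,\ldots,U_K$, all
independent. With $Z_a:=\Phi^{-1}(U_a)$, define
\begin{equation*}
  \widetilde X_a := \frac{h_aN_a}{m} + \frac{Q_{a,N_a}(U_a)}{b\sqrt n},
  \qquad
  \Gamma_a(p) := h_ap_a + \frac{s_a\sqrt{mp_a}\,Z_a}{b\sqrt n}.
\end{equation*}
Given the assignments in a batch, different arms use disjoint sets of units, so
their noise sums are independent. Thus $\widetilde X$ has the conditional law of
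$X^n_t$ under allocation $p$, and $\Gamma(p)$ has that of $G_t$.

The binomial variance gives $\E|N_a-mp_a|\le\sqrt{mp_a}$. For $p_a>0$, this
implies
\begin{equation*}
  \E\big|\sqrt{N_a}-\sqrt{mp_a}\big|
  \le \frac{\E|N_a-mp_a|}{\sqrt{mp_a}} \le 1,
\end{equation*}
and for $p_a=0$ the left side vanishes. Combining these two bounds
with~\eqref{eqn:quantile}, applied conditionally on $N$, and with
$\E|Z_a|\le 1$, we obtain
\begin{equation}
  \label{eqn:one-batch}
  \E\norm{\widetilde X-\Gamma(p)}_2
  \le \sum_{a=1}^K \Big( \frac{|h_a|}{\sqrt m}
     + \frac{\kappa_a+s_a}{b\sqrt n} \Big)
  \le \frac{D}{\sqrt n}.
\end{equation}

\paragraph{Induction}
Let $w_t:=W_1(X^n_{<t},G_{<t})$, so that $w_0=0$. Given a 1-Lipschitz function
$f$ on $\R^{(t+1)K}$, set $g(x):=\E f\big(x,\Gamma(\pi_t(x))\big)$. Since
$\Gamma_a(p)=h_ap_a+s_a\sqrt{p_a/b}\,Z_a$ and
$\E\norm{(s_aZ_a)_a}_2\le\norm{s}_2$, condition~\eqref{eqn:lip} gives
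\begin{equation*}
  \E\norm{\Gamma(\pi_t(x))-\Gamma(\pi_t(y))}_2 \le (M-1)\norm{x-y}_2 .
\end{equation*}
Hence $g$ is $M$-Lipschitz. Using $\E f(G_{<t+1})=\E g(G_{<t})$ and
applying~\eqref{eqn:one-batch} conditionally on $X^n_{<t}$,
\begin{align*}
  |\E f(X^n_{<t+1})-\E f(G_{<t+1})|
  &\le |\E f(X^n_{<t+1})-\E g(X^n_{<t})| + |\E g(X^n_{<t})-\E g(G_{<t})| \\
  &\le \frac{D}{\sqrt n} + Mw_t .
\end{align*}
Therefore $w_{t+1}\le D/\sqrt n+Mw_t$, and iterating from $w_0=0$ proves the
proposition. \qed

\end{document}
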